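\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-1}

\usepackage{braket}
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Linear Regression by Quantum Amplitude Estimation without Matrix Perturbation Theory or Median Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Least squares regression depends on the data only through a few averages, and a quantum computer can estimate averages quickly.
Kaneko, Miyamoto, Takeda and Yoshino used this to find $d$ regression coefficients with error $O(\epsilon)$ by $O(\max\{d^{3/2}\kappa^4/\epsilon,d\kappa^2\}\,d^2\log d)$ queries, where $\kappa$ is the condition number of the design matrix.
Besides amplitude estimation, their proof needs an eigenvalue perturbation bound, a sensitivity theorem for linear systems, and boosting by medians.
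In this paper, we prove their theorem with none of the three.
Each average is estimated once, the estimated residual is minimized over a ball, and the error is bounded by the triangle inequality.
Under the same assumptions, this gives the smaller query count $O(d^{7/2}\kappa^3/\epsilon)$.
We also shorten the proof of their extension to convex optimization.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Data analysis is a much studied application of quantum computing, and least squares regression is one of its standard test cases.
Several quantum algorithms treat $N_D$ data points at a cost polylogarithmic in $N_D$~\cite{Wiebe,Wang,Chakraborty}.
They encode the coefficients in a quantum state, and reading them out is expensive.
For example, the cost in \cite{Wang} grows as $\epsilon^{-2}$ with the tolerance $\epsilon$.

Kaneko, Miyamoto, Takeda and Yoshino~\cite{KMTY} reached $\epsilon^{-1}$ by a hybrid method, in which {\it quantum amplitude estimation (QAE)}~\cite{Brassard} supplies the entries of the normal equations $W\vec{a}=\vec{z}$ and a classical computer solves them.
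Their main result, Theorem 1 of \cite{KMTY}, is the following.
Under Assumptions \ref{ass:oracle} to \ref{ass:scale} below, all $d$ coefficients can be found with additive error $O(\epsilon)$, with probability above 99\%, by
\begin{equation}
O\left(\max\left\{\frac{d^{3/2}\kappa^4}{\epsilon},d\kappa^2\right\} d^2\log d\right) \label{eq:old}
\end{equation}
queries to the design matrix and a factor of $d$ fewer queries to the objective variable.
Here $\kappa$ is the condition number of the design matrix.

Their proof adds three tools to QAE.
An eigenvalue perturbation bound shows that the estimated matrix is invertible.
A first-order sensitivity formula, with an unspecified second-order remainder, bounds the error of the solution.
Finally, medians of repeated runs make all the estimates correct simultaneously.
The later analysis of quantum least squares Monte Carlo in \cite{Doriguello} also goes through a sensitivity theorem for linear systems, and we know of no simpler route to (\ref{eq:old}) in the literature.

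In this paper, we remove all three tools by two observations.

First, {\it the estimated matrix need not be inverted}.
The true solution lies in a known ball, on which the estimated residual is uniformly close to the true residual.
A minimizer of the former over the ball therefore has a small true residual, whether or not the estimated matrix is singular.
This disposes of both perturbation results, and of the second term of the maximum in (\ref{eq:old}).
The device is adapted from sparse recovery~\cite{Candes,Rosenbaum}.

Second, {\it the assumptions give a factor of $d$ that was left unused}.
In \cite{KMTY}, the bound $\|W\|>c$ is deduced from the trace, with $c$ a constant.
But the data are nonnegative, and testing on the all-ones vector gives $\|W\|>c^2d$.
The resulting tolerance for each entry is so loose that one run of QAE per entry and a union bound are enough.

Together, these give the query count
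\begin{equation}
O\left(\frac{d^{7/2}\kappa^3}{\epsilon}\right), \nonumber
\end{equation}
again with a factor of $d$ fewer queries to the objective variable, for every $\epsilon>0$ and with the error measured in the Euclidean norm.
This contains Theorem 1 of \cite{KMTY}.
The only outside result in the proof is QAE itself, and we reproduce the standard derivation of the one bound that we need from it.

The paper is arranged as follows.
Sec.~\ref{sec:pre} fixes the notation.
Sec.~\ref{sec:main} proves the main theorem.
Sec.~\ref{sec:ext}, on which that proof does not depend, treats the extension to convex optimization and ends with comments on earlier work.
Sec.~\ref{sec:summary} is a summary.

\section{\label{sec:pre}Preliminary}

\subsection{Notations and Definitions}

For $\vec{v}\in\mathbb{R}^d$, we write $\|\vec{v}\|$ for the Euclidean norm, $\|\vec{v}\|_1:=\sum_i|v_i|$ and $\|\vec{v}\|_\infty:=\max_i|v_i|$.
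These satisfy
\begin{equation}
\|\vec{v}\|_\infty\le\|\vec{v}\|,\qquad \|\vec{v}\|_1\le\sqrt{d}\,\|\vec{v}\|. \label{eq:norms}
\end{equation}
For a matrix, $\|\cdot\|$ is the spectral norm.

\subsection{Linear regression}

The data are an $N_D\times d$ {\it design matrix} $X$, whose $(k,i)$ entry is $x_k^{(i)}$, and a vector $\vec{y}=(y_1,\ldots,y_{N_D})^T$.
The {\it regression coefficients} form the vector $\vec{a}$ that minimizes $\|\vec{y}-X\vec{a}\|$.
Thus $X\vec{a}$ is the orthogonal projection of $\vec{y}$ onto the range of $X$.
Equivalently,
\begin{equation}
W\vec{a}=\vec{z},\qquad W:=\frac{X^TX}{N_D},\quad \vec{z}:=\frac{X^T\vec{y}}{N_D}.
\end{equation}
The entries of $W$ and $\vec{z}$ are the averages
\begin{equation}
w_{ij}=\frac{1}{N_D}\sum_{k=1}^{N_D}x_k^{(i)}x_k^{(j)},\quad
z_i=\frac{1}{N_D}\sum_{k=1}^{N_D}x_k^{(i)}y_k. \label{eq:entries}
\end{equation}

\section{\label{sec:main}Linear regression by quantum amplitude estimation}

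\subsection{Quantum Amplitude Estimation}

We use QAE in the following known form (\cite{Brassard}, Theorem 12, applied to averages as in \cite{Montanaro}).
As in \cite{KMTY}, a use of the inverse of an oracle counts as a use of the oracle.

\begin{lemma}\label{lem:qae}
Let $U$ be a quantum circuit that, given $\ket{k}$, computes $u_k\in[0,1]$ in another register, and let $p:=N_D^{-1}\sum_{k=1}^{N_D}u_k$.
For any $\eta>0$ and $\gamma\in(0,1)$, a single run of QAE with $O(1/(\gamma\eta))$ uses of $U$ returns $\hat{p}$ such that
\begin{equation}
\Pr\left[\,|\hat{p}-p|>\eta\,\right]<\gamma.
\end{equation}
\end{lemma}

For completeness, Appendix~\ref{app:qae} recalls the proof.

\subsection{Assumptions}

The four assumptions are those of \cite{KMTY}.

\begin{assumption}\label{ass:oracle}
The data can be read through oracles
\begin{align}
P_x&:\ket{i}\ket{k}\ket{0}\mapsto\ket{i}\ket{k}\ket{x_k^{(i)}},\\
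P_y&:\ket{k}\ket{0}\mapsto\ket{k}\ket{y_k}.
\end{align}
\end{assumption}

\begin{assumption}\label{ass:rank}
$X$ has rank $d$.
\end{assumption}

Its {\it condition number} is then $\kappa:=\sigma_{\max}/\sigma_{\min}$, the ratio of its largest and smallest singular values.

\begin{assumption}\label{ass:bound}
Every $x_k^{(i)}$ and every $y_k$ lies in $[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:scale}
For a constant $c>0$, we have $w_{ii}>c$ for all $i$.
\end{assumption}

We put
\begin{equation}
K:=\kappa/c=O(\kappa).
\end{equation}
Since $c<w_{11}\le1\le\kappa$, we have $K>1$.
Like the algorithm of \cite{KMTY}, ours uses $c$ and $\kappa$ to set its accuracy.
Any known upper bound on $\kappa$ can take its place throughout.

\subsection{Details of the method}

We need two facts, both about the exact data.

\begin{lemma}\label{lem:data}
Under Assumptions \ref{ass:rank} to \ref{ass:scale},
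\begin{equation}
\sqrt{d}\,\|\vec{a}\|\le K, \label{eq:ball}
\end{equation}
and, for every $\vec{v}\in\mathbb{R}^d$,
\begin{equation}
\sqrt{d}\,\|\vec{v}\|\le K^2\|W\vec{v}\|_\infty. \label{eq:lower}
\end{equation}
\end{lemma}

See Appendix~\ref{app:data} for the proof.
The first inequality tells us where to look for $\vec{a}$, and the second turns a small residual into a small error.
We can now prove the main theorem.

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:oracle} to \ref{ass:scale}, for every $\epsilon>0$, a quantum algorithm with
\begin{equation}
O\left(\frac{d^{7/2}\kappa^3}{\epsilon}\right)\quad\text{and}\quad O\left(\frac{d^{5/2}\kappa^3}{\epsilon}\right) \label{eq:new}
\end{equation}
uses of $P_x$ and $P_y$, respectively, returns a vector $\vec{\hat{a}}$ that satisfies
\begin{equation}
\|\vec{\hat{a}}-\vec{a}\|_\infty\le\|\vec{\hat{a}}-\vec{a}\|\le\epsilon
\end{equation}
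with probability larger than 99\%.
\end{theorem}

\begin{proof}
Set
\begin{equation}
\eta:=\frac{\sqrt{d}\,\epsilon}{4K^3},\qquad \gamma:=\frac{1}{200d^2}.
\end{equation}
The algorithm has two steps.
\begin{enumerate}
\item Estimate each average in (\ref{eq:entries}) once by Lemma~\ref{lem:qae}. Collect the results in $\hat{W}$ and $\vec{\hat{z}}$.
\item Classically, find a minimizer $\vec{\hat{a}}$ of
\begin{equation}
\hat{r}(\vec{v}):=\|\hat{W}\vec{v}-\vec{\hat{z}}\|_\infty
\end{equation}
over the ball $B:=\{\vec{v}:\|\vec{v}\|_1\le K\}$, and output it. This is a linear program.
\end{enumerate}

Each summand in (\ref{eq:entries}) lies in $[0,1]$ and is computed with two queries.
One estimate therefore costs $O(1/(\gamma\eta))=O(d^{3/2}\kappa^3/\epsilon)$ queries.
There are $d^2+d\le2d^2$ estimates, of which $d$ involve $P_y$, and this gives (\ref{eq:new}).
By the union bound, all of them have error at most $\eta$ with probability larger than $1-2d^2\gamma=0.99$.

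Suppose that they do, and let
\begin{equation}
r(\vec{v}):=\|W\vec{v}-\vec{z}\|_\infty=\|W(\vec{v}-\vec{a})\|_\infty.
\end{equation}
For every $\vec{v}\in B$, the triangle inequality gives
\begin{equation}
|\hat{r}(\vec{v})-r(\vec{v})|\le\eta\|\vec{v}\|_1+\eta\le2K\eta. \label{eq:uniform}
\end{equation}
We have $\vec{a}\in B$ by (\ref{eq:norms}) and (\ref{eq:ball}), and $r(\vec{a})=0$.
Hence
\begin{equation}
r(\vec{\hat{a}})\le\hat{r}(\vec{\hat{a}})+2K\eta\le\hat{r}(\vec{a})+2K\eta\le4K\eta.
\end{equation}
By (\ref{eq:lower}), $\|\vec{\hat{a}}-\vec{a}\|\le K^2r(\vec{\hat{a}})/\sqrt{d}\le4K^3\eta/\sqrt{d}=\epsilon$.
\end{proof}

\subsection{\label{sec:time}Time complexity}

The proof is complete, and we add some comments on cost.
Step 1 uses the same kind of circuits as \cite{KMTY}.
Avoiding repetition does not make them deeper, since each run there already makes on the order of $d^{3/2}\kappa^4/\epsilon$ queries or more.
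The linear program in step 2 has $O(d)$ variables and constraints, whatever $N_D$ is.

If preferred, row reduction can replace the linear program.
For $\epsilon\ge K/\sqrt{d}$, the output $\vec{0}$ is correct by (\ref{eq:ball}).
Otherwise $\eta<1/(4K^2)$, and when step 1 succeeds, (\ref{eq:lower}) gives
\begin{equation}
\|\hat{W}\vec{v}\|_\infty\ge\|W\vec{v}\|_\infty-\eta\|\vec{v}\|_1\ge\frac{\sqrt{d}\,\|\vec{v}\|}{2K^2}
\end{equation}
for all $\vec{v}$.
So $\hat{W}$ is invertible.
For $\vec{v}=\vec{a}-\hat{W}^{-1}\vec{\hat{z}}$, the left side is $\hat{r}(\vec{a})\le2K\eta$, whence $\|\vec{v}\|\le\epsilon$.

Boosting~\cite{Jerrum}, although no longer needed, lowers the cost further.
The median of an odd number $s$ of runs of Lemma~\ref{lem:qae}, each failing with probability below $1/16$, fails only if more than half of the runs do.
This has probability at most $2^s16^{-s/2}=2^{-s}$.
The cost of one estimate thus becomes
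\begin{equation}
O\left(\eta^{-1}\log(2/\gamma)\right), \label{eq:median}
\end{equation}
and the counts (\ref{eq:new}) become
\begin{equation}
O\left(\frac{d^{3/2}\kappa^3\log(2d)}{\epsilon}\right),\quad O\left(\frac{d^{1/2}\kappa^3\log(2d)}{\epsilon}\right).
\end{equation}
These are smaller than the bounds of \cite{KMTY} by a factor of order at least $d^2\kappa$.

\section{\label{sec:ext}Extension to a class of convex optimization}

\subsection{The QAE-based Newton's method}

The second theorem of \cite{KMTY} concerns the minimizer $\vec{a}^\star$ of
\begin{equation}
F(\vec{a})=\frac{1}{N_D}\sum_{k=1}^{N_D}f(\vec{a},\vec{c}_k),
\end{equation}
where $\vec{a}\in\mathbb{R}^d$ is now a variable.
An oracle $P_c$ returns $\vec{c}_k$, and oracles $P_i$ and $P_{ij}$ evaluate $\partial f/\partial a_i$ and $\partial^2f/\partial a_i\partial a_j$.
The circuits of \cite{KMTY} encode these derivatives as probabilities, and so tacitly take the evaluated values to lie in $[0,1]$.
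We take them to lie in $[-1,1]$ and rescale by $u\mapsto(1+u)/2$.

Each entry of the gradient $\vec{g}_F$ and of the Hessian $H_F$ is then an average, which can be estimated at the cost (\ref{eq:median}).
From estimates $\vec{\hat{g}}$ and $\hat{H}$ taken at $\vec{a}$, the method of \cite{KMTY} moves to
\begin{equation}
\vec{a}^{\,\prime}:=\vec{a}-\hat{H}^{-1}\vec{\hat{g}}. \label{eq:update}
\end{equation}

\subsection{Convergence analysis of the QAE-based Newton's method}

The hypotheses of \cite{KMTY} on $F$ amount to the following.

\begin{assumption}\label{ass:convex}
$F$ is twice differentiable, and there are $\mu,M>0$ such that $H_F(\vec{a})\succeq\mu I$ and $\|H_F(\vec{a})-H_F(\vec{b})\|\le M\|\vec{a}-\vec{b}\|$ for all $\vec{a},\vec{b}$.
\end{assumption}

One lemma can replace the four used there.

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass:convex}, let $D\ge2\epsilon>0$ and $\delta:=\|\vec{a}-\vec{a}^\star\|\le D$.
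Suppose that the entries of $\vec{\hat{g}}$ and $\hat{H}$ have errors at most
\begin{equation}
\eta_g:=\frac{\mu\epsilon}{4\sqrt{d}}\quad\text{and}\quad\eta_H:=\frac{\mu\epsilon}{4dD}, \label{eq:tol}
\end{equation}
respectively.
Then $\hat{H}$ is invertible and
\begin{equation}
\|\vec{a}^{\,\prime}-\vec{a}^\star\|\le\max\left\{M\delta^2/\mu,\,2\epsilon\right\}.
\end{equation}
\end{lemma}

See Appendix~\ref{app:step} for the proof.

\begin{theorem}\label{th:newton}
Under Assumption \ref{ass:convex}, let $0<2\epsilon<\mu/M$ and $\delta_0:=\|\vec{a}_0-\vec{a}^\star\|<\mu/M$.
Let $n_{\rm it}$ be the least $n\ge1$ for which
\begin{equation}
\rho_n:=\frac{\mu}{M}\left(\frac{M\delta_0}{\mu}\right)^{2^n}
\end{equation}
is at most $2\epsilon$.
Put $D:=\max\{\delta_0,2\epsilon\}$ and $L:=n_{\rm it}\log(2n_{\rm it}d^2)$.
Then, with probability larger than 99\%, $n_{\rm it}$ updates (\ref{eq:update}) lead from $\vec{a}_0$ to a point within $2\epsilon$ of $\vec{a}^\star$.
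The total numbers of calls to the $P_i$ and to the $P_{ij}$ are
\begin{equation}
O\left(\frac{d^{3/2}L}{\mu\epsilon}\right)\quad\text{and}\quad O\left(\frac{Dd^3L}{\mu\epsilon}\right), \label{eq:calls}
\end{equation}
and the number of calls to $P_c$ is their sum.
\end{theorem}

This is Theorem 2 of \cite{KMTY}.
There, the same $n_{\rm it}$ is written in closed form, and $D$ is replaced by $\max\{\delta_0,\delta_-\}$ with a certain $\delta_-\in[\epsilon,2\epsilon]$, which changes it by at most a factor of two.

\begin{proof}
Make each of the at most $2n_{\rm it}d^2$ estimates with the tolerance (\ref{eq:tol}) and with failure probability below $1/(200n_{\rm it}d^2)$.
By (\ref{eq:median}), the cost is (\ref{eq:calls}), and each evaluation of a derivative needs one call to $P_c$.
All the estimates succeed with probability larger than 99\%.

In that event, we claim that the $n$-th iterate satisfies
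\begin{equation}
\|\vec{a}_n-\vec{a}^\star\|\le\max\{\rho_n,2\epsilon\}.
\end{equation}
This holds for $n=0$, since $\rho_0=\delta_0$.
The right side never exceeds $D$, so Lemma~\ref{lem:step} applies.
It carries the claim from $n$ to $n+1$, because $M\rho_n^2/\mu=\rho_{n+1}$ and $M(2\epsilon)^2/\mu<2\epsilon$.
Now take $n=n_{\rm it}$.
\end{proof}

\subsection{Related previous works}

We close by recording where the ingredients come from.
Entrywise QAE of the normal equations and the QAE-based Newton's method are taken from \cite{KMTY}.
Lemma~\ref{lem:qae} and its proof are due to Brassard, H{\o}yer, Mosca and Tapp~\cite{Brassard}, and rest on the tail bound for phase estimation in \cite{Cleve}.

The linear program in step 2 is the Dantzig selector of Cand\`es and Tao~\cite{Candes} with its objective and constraint exchanged.
Rosenbaum and Tsybakov~\cite{Rosenbaum} used such programs for linear systems with a noisy matrix, controlling the noise through $\|\vec{v}\|_1$ as in (\ref{eq:uniform}).
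Chen and de Wolf~\cite{Chen} studied quantum regression over an $\ell_1$ ball.
In their setting the constraint is part of the problem and accuracy is measured by the loss, whereas here the ball only encloses the unconstrained solution.
Testing a nonnegative matrix on the all-ones vector is a familiar step.
What we add is that these elementary devices suffice for the theorem of \cite{KMTY}.

The splitting of the error in Lemma~\ref{lem:step} is standard for subsampled Newton methods~\cite{Roosta,Bollapragada}.

\section{\label{sec:summary}Summary}

In this paper, we reproved the regression theorem of \cite{KMTY} from one run of QAE per entry, one lower bound on $\|X\vec{v}\|$, and the triangle inequality.
The argument uses no property of the estimated matrix other than its entrywise accuracy, and it has no remainder terms or smallness conditions.
It lowers the query count by a factor of order $\kappa\log d$, or of order $d^2\kappa$ if boosting is put back.
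We also reduced the convergence analysis of the QAE-based Newton's method to a single one-step inequality.
We do not claim that the resulting powers of $d$ and $\kappa$ are optimal.

\appendix

\section{Proofs of the lemmas}

\subsection{\label{app:qae}Proof of Lemma \ref{lem:qae}}

\begin{proof}
We follow \cite{Brassard}.
If $\eta\ge1$, return $0$ without any query.
Otherwise put $m:=1+\lceil1/(2\gamma)\rceil$ and $T:=\lceil\pi m/\eta\rceil=O(1/(\gamma\eta))$.

Let $A$ prepare the uniform superposition of the $\ket{k}$, apply $U$, and rotate a flag qubit to $\sqrt{1-u_k}\ket{0}+\sqrt{u_k}\ket{1}$.
Then
\begin{equation}
\ket{\psi}:=A\ket{0}=\cos\theta\ket{\psi_0}\ket{0}+\sin\theta\ket{\psi_1}\ket{1},
\end{equation}
with unit vectors $\ket{\psi_0},\ket{\psi_1}$ and $\sin^2\theta=p$.
Let $Q:=A(2\ket{0}\bra{0}-I)A^{-1}Z$, where $Z$ acts on the flag.
On the plane spanned by $\ket{\psi_0}\ket{0}$ and $\ket{\psi_1}\ket{1}$, this product of two reflections is the rotation by $2\theta$.
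It has orthogonal eigenvectors with eigenvalues $e^{\pm2i\theta}$.

Prepare $T^{-1/2}\sum_{t=0}^{T-1}\ket{t}Q^t\ket{\psi}$, which takes $O(T)$ uses of $U$.
Apply the inverse Fourier transform to the first register, measure it to get $j$, and return $\hat{p}:=\sin^2(\pi j/T)$.

The law of $j$ is a mixture of the laws for the two eigenvectors, so we may fix one sign.
Let $\phi_j\in[-\pi/2,\pi/2)$ be congruent to $\pm\theta-\pi j/T$ modulo $\pi$.
For $\phi_j\ne0$, the probability of $j$ is
\begin{equation}
\left|\frac{1}{T}\sum_{t=0}^{T-1}e^{2it\phi_j}\right|^2\le\frac{1}{T^2\sin^2\phi_j}\le\left(\frac{\pi}{2T\phi_j}\right)^2.
\end{equation}
Since $\sin^2$ is even, $\pi$-periodic and $1$-Lipschitz, $|\hat{p}-p|\le|\phi_j|$.
An error above $\eta$ thus requires $|\phi_j|>\pi m/T$.
The $\phi_j$ are spaced $\pi/T$ apart, so this has probability at most
\begin{equation}
2\sum_{l\ge m}\frac{1}{4l^2}<\frac{1}{2(m-1)}\le\gamma.
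\end{equation}
\end{proof}

\subsection{\label{app:data}Proof of Lemma \ref{lem:data}}

\begin{proof}
Let $\vec{1}_n\in\mathbb{R}^n$ be the all-ones vector.
Since $x\ge x^2$ on $[0,1]$,
\begin{equation}
\sigma_{\max}\sqrt{N_Dd}\ge\vec{1}_{N_D}^{\,T}X\vec{1}_d\ge\sum_{i,k}\big(x_k^{(i)}\big)^2>cN_Dd.
\end{equation}
Hence $\sigma_{\min}=\sigma_{\max}/\kappa\ge\sqrt{N_Dd}/K$.
That is, for every $\vec{v}$,
\begin{equation}
\sqrt{d}\,\|\vec{v}\|\le K\|X\vec{v}\|/\sqrt{N_D}. \label{eq:key}
\end{equation}
As $X\vec{a}$ is an orthogonal projection of $\vec{y}$, we have $\|X\vec{a}\|\le\|\vec{y}\|\le\sqrt{N_D}$, and (\ref{eq:ball}) follows.
Squaring (\ref{eq:key}) and using (\ref{eq:norms}), we get
\begin{equation}
d\|\vec{v}\|^2\le K^2\,\vec{v}^{\,T}W\vec{v}\le K^2\sqrt{d}\,\|\vec{v}\|\,\|W\vec{v}\|_\infty,
\end{equation}
which gives (\ref{eq:lower}).
\end{proof}

\subsection{\label{app:step}Proof of Lemma \ref{lem:step}}

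\begin{proof}
Write $\vec{e}:=\vec{a}-\vec{a}^\star$, $\vec{g}:=\vec{g}_F(\vec{a})$ and $H:=H_F(\vec{a})$.
By (\ref{eq:tol}), $\|\vec{\hat{g}}-\vec{g}\|\le\mu\epsilon/4$ and $\|\hat{H}-H\|\le d\eta_H=\mu\epsilon/(4D)\le\mu/4$.
So $\|\hat{H}\vec{v}\|\ge\frac34\mu\|\vec{v}\|$ for all $\vec{v}$, and $\hat{H}$ is invertible.

Since $\vec{g}=\int_0^1H_F(\vec{a}-t\vec{e})\,\vec{e}\,dt$, the Lipschitz condition gives $\|H\vec{e}-\vec{g}\|\le M\delta^2/2$.
Taking norms in the identity
\begin{equation}
\hat{H}(\vec{a}^{\,\prime}-\vec{a}^\star)=(H\vec{e}-\vec{g})+(\hat{H}-H)\vec{e}-(\vec{\hat{g}}-\vec{g}),
\end{equation}
we obtain $\frac34\mu\|\vec{a}^{\,\prime}-\vec{a}^\star\|\le M\delta^2/2+\mu\epsilon/2$, that is,
\begin{equation}
\|\vec{a}^{\,\prime}-\vec{a}^\star\|\le\frac23\cdot\frac{M\delta^2}{\mu}+\frac13\cdot2\epsilon.
\end{equation}
This weighted mean is at most $\max\{M\delta^2/\mu,2\epsilon\}$.
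\end{proof}

\end{document}
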